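\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust,sort]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\flo}[1]{\lfloor #1 \rfloor_T}
\newcommand{\X}{\mathfrak X}
\renewcommand{\Pr}{\mathcal P}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf
A Short Proof of a Stabilization Condition for Markov Jump\\
Linear Systems with Randomly Observed Markov States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper we give a short proof of a theorem of Ogura and
Cetinkaya on discrete-time Markov jump linear systems whose finite
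Markov state is observed only when a second, independent, finite Markov
chain visits a given set. The theorem says that any solution of certain
linear matrix inequalities yields mean square stabilizing
state-feedback gains. Earlier proofs reduce the closed loop to a
standard Markov jump linear system and then quote a stability or
stabilization theorem for such systems. We instead bound the mean
square of the state by a single sum over paths, and show that the sum
contracts by a fixed factor at each step. The proof is self-contained
and provides explicit constants.
\end{abstract}

\section{Introduction}

A Markov jump linear system is a linear system whose coefficients are
selected by a Markov chain, called its Markov state. When the
controller knows this state at all times, mean square stabilization is
well understood, and rests on the characterization of stability by
coupled Lyapunov inequalities~\cite{Costa1993,Costa2005}.

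Controllers with less information have been studied in several
settings. The authors of~\cite{DoVal2002} give linear matrix
inequalities for the case where only a cluster containing the Markov
state is known; see~\cite{Persiani2026} for a recent approach to
cluster observations by Riccati recursions. Observations made at the
times of a renewal process are treated in~\cite{Cetinkaya2013}, and
periodic ones in~\cite{Cetinkaya2014}. Ogura and
Cetinkaya~\cite{Ogura2014} let a second Markov chain generate the
observation times. Their main result~\cite[Theorem~5.3]{Ogura2014}
produces stabilizing gains for this model from a solution of linear
matrix inequalities.

We know of two proofs of this result. Both first show, by computing
conditional probabilities, that an extended process is a Markov chain,
and both then transfer the problem to an auxiliary Markov jump linear
system. The proof in~\cite{Ogura2014} concludes by quoting the theorem
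on cluster observations~\cite[Theorem~6]{DoVal2002}. The proof by
Ogura, Cetinkaya, Hayakawa, and Preciado~\cite[Theorem~4.1]{Ogura2015},
which needs the inequalities only on a smaller index set, is the more
explicit. It perturbs a possibly singular matrix to make it invertible,
applies a bound on the inverse, takes a Schur complement, and finally
quotes the Lyapunov characterization from~\cite{Costa2005}.

In this paper we prove both versions of the theorem, for independent
finite chains as in those works, by one direct estimate. We write the
mean square of the state as a sum over paths, and enlarge the sum by
allowing every starting point. Summing over the starting point then
produces exactly the matrix that the inequalities control, and shortens
the paths by one step. The estimate needs no auxiliary system, no
perturbation or Schur complement, and no stability criterion. An
inclusion of two events replaces the verification of the Markov
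property.

The theorem and the extended process are due to~\cite{Ogura2014}, and
the tools we use are classical. The congruence that removes the slack
variable is that of de~Oliveira, Bernussou, and
Geromel~\cite{Oliveira1999}. Our sum over paths is an expanded form of
the iterates of a second moment operator of the kind used
in~\cite{Costa1993,Costa2005}. Our contribution is the shorter route
from the hypothesis to the conclusion.

Section~\ref{sec:setting} describes the system and the controller.
Section~\ref{sec:paths} bounds the probability of a path, and
Section~\ref{sec:design} states and proves the theorem.

\subsection{Mathematical Preliminaries}

For a positive integer $N$ we put $[N]=\{1,\dotsc,N\}$. The element of
$[T]$ congruent to an integer $k$ modulo $T$ is written $\flo{k}$. The
symbols $\Pr$, $E$, $\tr$, and $\norm{\cdot}$ stand for probability,
expectation, trace, and Euclidean norm. For real symmetric matrices,
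$X>Y$ ($X\geq Y$) means that $X-Y$ is positive definite (semidefinite).
Empty products equal $1$ or the identity matrix~$I$.

\section{Markov Jump Linear Systems with\\Random Observations}
\label{sec:setting}

This section recalls the model of~\cite{Ogura2014}. Let $r$ and $s$ be
independent time-homogeneous Markov chains on $[N]$ and $[M]$, with
transition probabilities $p_{\alpha,\alpha'}$ and $q_{\beta,\beta'}$
and with constant initial states $r_0$ and $s_0$. Given
$A_\alpha\in\mathbb R^{n\times n}$ and
$B_\alpha\in\mathbb R^{n\times m}$ for $\alpha\in[N]$, consider
\[
\Sigma:\ x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),
\]
with a constant initial state $x(0)=x_0\in\mathbb R^n$.

Fix $\Lambda\subset[M]$. The controller observes $r(k)$ exactly when
$s(k)\in\Lambda$. Let $\tau(k)$ be the last observation time not
exceeding $k$, and let $\sigma(k)=r(\tau(k))$. As long as nothing has
been observed, put $\tau(k)=\tau_0$ and $\sigma(k)=\sigma_0$, where the
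integer $\tau_0<0$ and $\sigma_0\in[N]$ are arbitrary. Fix a positive
integer $T$ and let $\rho(k)=\flo{k+1-\tau(k)}$. Gains
$K_{\gamma,\delta}\in\mathbb R^{m\times n}$ ($\gamma\in[N]$,
$\delta\in[T]$) define the feedback $u(k)=K_{\sigma(k),\rho(k)}x(k)$
and the closed loop
\[
\Sigma_K:\ x(k+1)=\bigl(A_{r(k)}+B_{r(k)}K_{\sigma(k),\rho(k)}\bigr)x(k).
\]

\begin{definition}
The closed loop $\Sigma_K$ is {\it mean square stable} if there are
$C>0$ and $\epsilon\in[0,1)$ such that
\begin{equation}\label{eq:mss}
E[\norm{x(k)}^2]<C\epsilon^k\norm{x_0}^2
\end{equation}
for all $k\geq0$, $x_0\neq0$, $r_0$, $s_0$, $\tau_0$, and $\sigma_0$.
\end{definition}

In the terminology of~\cite{Ogura2014}, this says that $K$ stabilizes
$(\Sigma,\mathcal T_{s,\Lambda})$. The set $\Lambda$ is assumed there
to be recurrent. As in~\cite{Ogura2015}, we do not need this.

\section{Probabilities of Paths}\label{sec:paths}

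This section contains the only probabilistic step of the proof.
Following~\cite{Ogura2014}, define the extended process
\[
\bar r(k)=(r(k),s(k),\sigma(k),\rho(k)),
\]
with values in $\bar\X=[N]\times[M]\times[N]\times[T]$. We write
$\chi=(\alpha,\beta,\gamma,\delta)$ for elements of $\bar\X$; primes
and subscripts on $\chi$ carry over to its components. By definition,
$\bar r$ stays in the set $\X_0$ of those $\chi$ for which
$\beta\in\Lambda$ implies $(\gamma,\delta)=(\alpha,1)$. From now on we
fix an index set $\X$ with $\X_0\subset\X\subset\bar\X$. The choice
in~\cite{Ogura2014} is $\bar\X$, and the choice in~\cite{Ogura2015}
is~$\X_0$.

Write $\chi\to\chi'$ if
\[
(\gamma',\delta')=
\begin{cases}
(\alpha',1) & \text{when }\beta'\in\Lambda,\\
(\gamma,\flo{\delta+1}) & \text{when }\beta'\notin\Lambda.
\end{cases}
\]
An observation resets $(\sigma,\rho)$, while at any other step $\sigma$
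and $\tau$ are unchanged. Thus $\bar r(k)\to\bar r(k+1)$ always holds.
Define
\begin{equation}\label{eq:pbar}
\bar p_{\chi,\chi'}=
\begin{cases}
p_{\alpha,\alpha'}\,q_{\beta,\beta'} & \text{if }\chi\to\chi',\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
A {\it path} is any sequence $w=(\chi_0,\dotsc,\chi_k)\in\X^{k+1}$. We
associate with it the weight and the event
\[
\bar p(w)=\prod_{j=1}^k\bar p_{\chi_{j-1},\chi_j},\qquad
\mathcal E_w=\{(\bar r(0),\dotsc,\bar r(k))=w\}.
\]

\begin{lemma}\label{lem:path}
Every path $w$ satisfies $\Pr(\mathcal E_w)\leq\bar p(w)$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal E_w$ is not empty. Then
$(\alpha_0,\beta_0)=(r_0,s_0)$ and $\chi_0\to\dotsb\to\chi_k$. The
event $\mathcal E_w$ is contained in
$\{r(j)=\alpha_j,\ s(j)=\beta_j\text{ for }1\leq j\leq k\}$, whose
probability is
$\prod_{j=1}^k p_{\alpha_{j-1},\alpha_j}q_{\beta_{j-1},\beta_j}=\bar p(w)$.
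\end{proof}

\section{Stabilization via Linear Matrix Inequalities}
\label{sec:design}

We are ready for the theorem. For a family $R=\{R_\chi\}_{\chi\in\X}$
of $n\times n$ matrices, put
\[
\mathcal D_\chi(R)=\sum_{\chi'\in\X}\bar p_{\chi',\chi}R_{\chi'}.
\]

\begin{theorem}[{\cite[Theorem~5.3]{Ogura2014},
\cite[Theorem~4.1]{Ogura2015}}]\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that symmetric
matrices $R_\chi\in\mathbb R^{n\times n}$ and matrices
$G_{\gamma,\delta}\in\mathbb R^{n\times n}$,
$F_{\gamma,\delta}\in\mathbb R^{m\times n}$ satisfy
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
R_\chi & A_\alpha G_{\gamma,\delta}+B_\alpha F_{\gamma,\delta}\\
(A_\alpha G_{\gamma,\delta}+B_\alpha F_{\gamma,\delta})^\top &
G_{\gamma,\delta}+G_{\gamma,\delta}^\top-\mathcal D_\chi(R)
\end{bmatrix}>0
\end{equation}
for all $\chi\in\X$. Then each $G_{\gamma,\delta}$ occurring
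in~\eqref{eq:lmi} is invertible, and the gains
$K_{\gamma,\delta}=F_{\gamma,\delta}G_{\gamma,\delta}^{-1}$ make
$\Sigma_K$ mean square stable. (A gain whose index does not occur
in~\eqref{eq:lmi} is never used and may be chosen freely.)
\end{theorem}

\begin{proof}
The diagonal blocks of~\eqref{eq:lmi} show that all $R_\chi>0$, and
hence that
$G_{\gamma,\delta}+G_{\gamma,\delta}^\top>\mathcal D_\chi(R)\geq0$. So
$G_{\gamma,\delta}$ is invertible. Put
$L_\chi=A_\alpha+B_\alpha K_{\gamma,\delta}$, so that the upper right
block of~\eqref{eq:lmi} is $L_\chi G_{\gamma,\delta}$.
Multiply~\eqref{eq:lmi} on the left by $[\,I\ \ {-L_\chi}\,]$, which
has full row rank, and on the right by its transpose. The terms
containing $G_{\gamma,\delta}$ cancel, leaving
$R_\chi-L_\chi\mathcal D_\chi(R)L_\chi^\top>0$. As $\X$ is finite,
there are $\epsilon\in(0,1)$ and $c>0$ such that, for all $\chi\in\X$,
\begin{equation}\label{eq:constants}
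L_\chi\mathcal D_\chi(R)L_\chi^\top\leq\epsilon R_\chi,
\qquad L_\chi L_\chi^\top\leq cR_\chi.
\end{equation}

For a path $w=(\chi_0,\dotsc,\chi_k)$ let
$\Phi_w=L_{\chi_k}\dotsm L_{\chi_1}$, and define
\[
S_k=\sum_{w\in\X^{k+1}}\bar p(w)\tr(\Phi_wR_{\chi_0}\Phi_w^\top).
\]
For $k\geq1$, write $w=(\chi_0,v)$ with $v=(\chi_1,\dotsc,\chi_k)$.
Then $\bar p(w)=\bar p_{\chi_0,\chi_1}\bar p(v)$ and
$\Phi_w=\Phi_vL_{\chi_1}$. Summing over $\chi_0$ first and
using~\eqref{eq:constants}, we find
\[
S_k=\sum_{v\in\X^k}\bar p(v)
\tr\bigl(\Phi_vL_{\chi_1}\mathcal D_{\chi_1}(R)L_{\chi_1}^\top\Phi_v^\top\bigr)
\leq\epsilon S_{k-1}.
\]

On $\mathcal E_w$ we have $x(k+1)=\Phi_wL_{\chi_0}x_0$. The
Cauchy--Schwarz inequality $\norm{Zx_0}^2\leq\tr(ZZ^\top)\norm{x_0}^2$
and~\eqref{eq:constants} therefore give
$\norm{x(k+1)}^2\leq c\tr(\Phi_wR_{\chi_0}\Phi_w^\top)\norm{x_0}^2$ on
this event. Multiplying by $\Pr(\mathcal E_w)\leq\bar p(w)$ and summing
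over $w\in\X^{k+1}$, we obtain, for $k\geq0$,
\begin{equation}\label{eq:bound}
E[\norm{x(k+1)}^2]\leq cS_k\norm{x_0}^2\leq cS_0\,\epsilon^k\norm{x_0}^2.
\end{equation}
Here $S_0=\sum_{\chi\in\X}\tr R_\chi$, and none of $c$, $S_0$,
$\epsilon$ depends on the initial data. Thus~\eqref{eq:mss} holds with
$C=1+cS_0/\epsilon$.
\end{proof}

\begin{remark}
We have read the statement in~\cite{Ogura2014} with its evident
misprints corrected. The condition printed there as $\delta=1$ in the
formula for $\bar p_{\chi,\chi'}$ is $\delta'=1$, as derived in that
paper's proof and as printed in~\cite{Ogura2015}. The matrices
$B_\alpha$ are $n\times m$, the lower left block of~\eqref{eq:lmi} is
the transpose of the upper right one, $\chi$ ranges over the extended
space, and the strict inequality~\eqref{eq:mss} requires $x_0\neq0$.
The independence of $r$ and $s$ is used tacitly in~\cite{Ogura2014} and
is stated in~\cite{Ogura2015}.
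\end{remark}

\begin{remark}
The two intermediate results of~\cite{Ogura2014} were not used, but
they follow from Lemma~\ref{lem:path}. For given $\chi$, $\alpha'$, and
$\beta'$, exactly one pair $(\gamma',\delta')$ gives $\chi\to\chi'$,
and this $\chi'$ lies in $\X_0$. So~\eqref{eq:pbar} is a stochastic
matrix on $\X$. Both sides of the inequality in the lemma then sum to
one over the paths in $\X^{k+1}$ that start at $\bar r(0)$, and
equality holds for each of these paths. Thus $\bar r$ is a Markov chain
with transition probabilities~\eqref{eq:pbar}, which is
\cite[Proposition~4.1]{Ogura2014}. For any gains $K$, the closed loop
$x(k+1)=L_{\bar r(k)}x(k)$ is consequently the Markov jump linear
system with these transition probabilities and coefficients $L_\chi$,
started from $\bar r(0)$. It is mean square stable whenever that system
is, which is \cite[Theorem~5.2]{Ogura2014}.
\end{remark}

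\subsection{Processes without the Markov Property}

The proof of Theorem~\ref{thm:main} uses only an upper bound on the
probability of a path. It therefore applies to nearby processes for
which $\bar r$ need not be a Markov chain.

\begin{corollary}
Assume~\eqref{eq:lmi}, let $K$ be as in Theorem~\ref{thm:main}, and let
$\epsilon\in(0,1)$ and $c>0$ satisfy~\eqref{eq:constants}. Let
$1\leq\kappa<1/\epsilon$. Replace $(r,s)$ by any process on
$[N]\times[M]$ with a constant initial value and the following
property: given any history of positive probability ending at
$(\alpha,\beta)$, the next value is $(\alpha',\beta')$ with probability
at most $\kappa\,p_{\alpha,\alpha'}q_{\beta,\beta'}$. Then, for
$k\geq0$,
\[
E[\norm{x(k+1)}^2]\leq cS_0(\kappa\epsilon)^k\norm{x_0}^2.
\]
\end{corollary}

\begin{proof}
By the chain rule for conditional probabilities, the inclusion in the
proof of Lemma~\ref{lem:path} now gives
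$\Pr(\mathcal E_w)\leq\kappa^k\bar p(w)$ for $w\in\X^{k+1}$. This
inserts a factor $\kappa^k$ into the two bounds in~\eqref{eq:bound} and
changes nothing else.
\end{proof}

\section{Conclusion}

We have reproved the sufficient condition of Ogura and Cetinkaya for
mean square stabilization when an independent finite Markov chain
generates the observation times. One congruence turns the linear matrix
inequalities into a one-step bound. That bound makes a sum over paths
decay geometrically, and the sum dominates the mean square of the state
for all initial data at once.

\end{document}
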